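\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\cl}[1]{\mathcal{#1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{qst}[thm]{Question}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}

\title{The Factor 2 Is Tight for Sequential Plurality Voting\\ with a Confirmation Network and a Separate Tie-Breaking Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of agents elects one of its members by open, sequential plurality voting. Every agent wants to win; failing that, he wants the winner to be someone he confirms; and all else being equal he votes truthfully. Babichenko, Dean and Tennenholtz proved that, for any voting order and any tie-breaking order, some subgame perfect equilibrium elects an agent with essentially half the maximum popularity or more. They asked whether the best equilibrium can really lose a constant factor. We show that their factor 2 is optimal when the tie-breaking order may differ from the voting order. For every $k\geq 12$ we construct an acyclic network, and a pair of orders, in which one agent has $2k+1$ confirmations, while every pure subgame perfect equilibrium elects the same agent with $k+11$ confirmations. The general guarantee for this network is $k$, so it is tight up to an additive constant. The case in which the two orders must coincide remains open.
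\end{abstract}

\section{Introduction}

Suppose that the members of a council choose a speaker from among themselves by a roll call. When his name is called, a member names one colleague or passes. The member named most often gets the post, and ties are resolved by a fixed ranking, such as seniority. Everyone would like to be the speaker, and everyone has a publicly known list of colleagues whom he \emph{confirms}, that is, whom he would accept instead. The \emph{popularity} of a member is the number of lists on which he appears. How popular will the speaker be?

This model is due to Babichenko, Dean and Tennenholtz~\cite{BDT19}. They found that the worst equilibrium may elect a very unpopular member, whereas the best one loses a factor of at most 2, asymptotically. In their plurality examples, however, the loss of the best equilibrium is a vanishing fraction of the maximum popularity. Our first example shows why it is hard to force a larger loss. The second shows the device with which we will force it.

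\begin{exm}\label{exm:indifference}
Members $a$ and $b$ confirm both $w$ and $m$, member $c$ confirms only $m$, and there are no other confirmations. The voting order is $a,b,c,w,m$. In one equilibrium $a$ and $b$ vote for $w$, who is elected. But they lose nothing by voting for $m$, so another equilibrium elects the most popular member. To make \emph{every} equilibrium lose a factor close to 2, we must give about half of the supporters of $m$ a strict reason to vote for somebody else. This includes the first of them, even though all the others may be ready to join him.
\end{exm}

\begin{exm}\label{exm:chain}
Near the end of a roll call, the remaining voters are $u_0,u_1,u_2,u_3,r$, in this order. For $i=1,2,3$ member $u_i$ confirms only $u_{i-1}$, while $u_0$ and $r$ confirm nobody. So far $u_0,u_1,u_2$ have four votes each, $u_3$ has five, $r$ has three, and nobody else has any. The tie-breaking order is $u_0,u_1,u_2,r,u_3$.

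Member $u_0$ wins by voting for $r$. Indeed, if $u_1$ now abstains in the hope of winning, then $u_2$ gives $r$ a fifth vote. This leaves $u_3$ with no chance, so he votes for $u_2$, who wins. No other ballot elects $u_1$ either, and he settles for $u_0$. Had $r$ started with two votes, $u_2$ could not have made this threat, and $u_1$ would have won. Thus the chain `reads' the score of $r$, although $r$ is not the winner in either case.
\end{exm}

\subsection{Related work}

The strategic analysis of voting procedures goes back at least to Farquharson~\cite{F69}. When the voters are distinct from the alternatives, counter-intuitive outcomes of open sequential voting were found by Desmedt and Elkind~\cite{DE10}, by Xia and Conitzer~\cite{XC10}, and in~\cite{BDT18}. Elkind~\cite{E26} recently proved that finding the winner of a sequential plurality election is PSPACE-complete in a variant with restricted ballots. The inefficiency of \emph{simultaneous} plurality voting with truth-biased voters was studied in~\cite{EMOS14}.

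Selecting a popular vertex of a network is also the subject of impartial selection~\cite{AFPT11,HM13}, in which an agent's report is not allowed to affect his own chances. Fischer and Klimm~\cite{FK14} gave a randomized impartial mechanism with the optimal ratio, which is 2 there as well.

The work closest to ours is~\cite{BDT19}. For plurality voting it proves the upper bound of 2, and constructs networks with maximum popularity $\Delta$ in which every equilibrium loses $\Theta(\sqrt{\Delta})$ confirmations. For approval voting it proves a lower bound of $3/2$ on the ratio, and explains why that construction fails under plurality. We know of no published lower bound greater than 1 for the asymptotic ratio of the best plurality equilibrium.

We borrow several ideas from~\cite{BDT19}: the potential of an agent (Section~2 there), voting for an unconfirmed agent in order to extinguish somebody's hope of winning (Example~2), and a succession of agents who threaten to win by withholding their own votes (Proposition~6 and Theorem~8). Letting two camps of players evaluate a Boolean formula is a standard idea in hardness proofs, and is used for sequential voting in~\cite{E26}.

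\subsection{Our contribution}

We prove a lower bound that matches the plurality upper bound of~\cite{BDT19} up to an additive constant. This answers the first two questions in Section~5 of that paper, with the largest possible ratio, for elections with an arbitrary fixed tie-breaking order.

In~\cite{BDT19} the voting order doubles as the tie-breaking order. Footnote~3 there describes this as a convenience and notes that the upper bounds do not depend on it. Our construction does use two different orders, and we make no claim about the restricted case in which they are equal.

\subsection{The model}

An \emph{election} consists of a directed graph $G=(A,E)$ without loops, a voting order on $A$, and a tie-breaking order on $A$. All three are common knowledge. If $(x,y)\in E$, then $x$ \emph{confirms} $y$ and is a \emph{supporter} of $y$. In his turn, each agent sees all the earlier ballots, and either votes for one other agent or abstains. Among the agents with the most votes, the winner is the one \emph{ranked} highest in the tie-breaking order.

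The utilities are those of~\cite{BDT19}. An agent receives $1$ if he wins, $1/2$ if he confirms the winner, and $0$ otherwise. In addition he receives $\epsilon^2$ for voting for an agent he confirms and $-\epsilon$ for voting for one he does not, where $0<\epsilon<1/(2|A|)$. A ballot is \emph{truthful} if it is a vote for a confirmed agent, or an abstention by an agent who confirms nobody. We write SPE for a subgame perfect equilibrium in pure strategies.

\subsection{Definitions and notations}

Let $d(a)$ be the in-degree of $a$, and $\Delta_{in}(G)$ the maximum in-degree. Let $W$ be the set of agents who win in some SPE, and let $G_{-E_w}$ be $G$ without the out-edges of $w$. Suppressing the two orders from the notation, the additive gap and the multiplicative ratio of the best equilibrium are
\[
\cl{D}(G)=\min_{w\in W}\bigl(\Delta_{in}(G_{-E_w})-d(w)\bigr),\qquad
\underline{\cl{R}}(G)=\min_{w\in W}\frac{\Delta_{in}(G_{-E_w})}{d(w)}.
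\]
As in~\cite{BDT19}, we discount small examples by setting
\[
\underline{\cl{R}}=\lim_{K\to\infty}\ \sup\{\underline{\cl{R}}(G):\cl{D}(G)\geq K\}.
\]
Here the supremum is over all elections, and hence over all pairs of orders.

A \emph{history} is a sequence of ballots of an initial segment of the voters. An agent is \emph{achievable} at a history $h$ if he wins in some SPE of the subgame that starts at $h$. He is \emph{certain} at $h$ if he wins in all of them. The \emph{potential} $\rho_h(a)$ is the number of votes that $a$ has received plus the number of his supporters who have yet to vote. Notice that a truthful ballot never raises a potential. The \emph{leader} at $h$ is the highest-ranked agent of maximum potential.

\subsection{Main results and paper organization}

\begin{thm}\label{thm:main}
For every $k\geq 12$ there are an acyclic network $G_k$ with $O(k^5)$ agents, a voting order, and a (different) tie-breaking order with the following properties.
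\begin{enumerate}[label=(\roman*),nosep]
\item One agent has popularity $2k+1$, and all the others have popularity at most $k+11$.
\item Every SPE of plurality voting elects the same agent, and his popularity is $k+11$.
\end{enumerate}
Consequently, in plurality voting with an arbitrary fixed tie-breaking order, $\underline{\cl{R}}=2$.
\end{thm}

The idea is to let all the supporters of the popular agent $m$ run for office themselves. One of them stakes a claim by giving up his vote for $m$, and he wins if the next $k$ of them vote for him. If one of these $k$ defects, the next voter stakes a claim of his own. The defector does not confirm this new claimant, so defection is strictly bad for him. The threat stays credible even if everyone keeps defecting to $m$, because each defection is followed by a claim, and $m$ collects only every second vote.

This scheme requires that a claim succeed after a defection and fail without one. The difference may be a single vote for an agent who ends up far behind the winner. We therefore add a `court', made of chains like the one in Example~\ref{exm:chain}, which detects this vote.

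In Section~\ref{sec:network} we build the network. In Section~\ref{sec:court} we prove that the court rules correctly in every SPE, and in Section~\ref{sec:ratio} we deduce Theorem~\ref{thm:main}. Section~\ref{sec:discussion} contains open problems.

\section{The network}\label{sec:network}

We begin with two facts that hold in any election. Part (a) of the first is Observation~3 of~\cite{BDT19}.

\begin{obs}\label{obs:basic}
Fix a history $h$ and an SPE of its subgame, with winner $w$. The following hold on the equilibrium path from $h$.
\begin{enumerate}[label=(\alph*),nosep]
\item Every agent other than $w$ who does not confirm $w$ is truthful.
\item Agent $w$ ends with at most $\rho_h(w)$ votes. If he ends with exactly $\rho_h(w)$, then all his remaining supporters vote for him, and every remaining ballot, except possibly his own, is truthful.
\item Let $a\neq w$, and suppose that each remaining supporter of $a$ confirms only $a$. Then $a$ ends with at least $\rho_h(a)$ votes if $w$ is not one of these supporters, and with at least $\rho_h(a)-1$ if he is.
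\end{enumerate}
\end{obs}

Indeed, an agent as in (a) already gets his worst outcome, so if he were not truthful he would gain by switching to a truthful ballot. Parts (b) and (c) follow from (a).

\begin{lem}\label{lem:bloc}
Suppose that the next $q$ voters after $h$ all confirm the same set $S$, and let $a\in S$. For $0\leq i\leq q$, let $h_i$ be the history in which the first $i$ of them have voted for $a$. If $a$ is certain at $h_q$, and none of the $q$ voters is achievable at any $h_i$, then every agent achievable at $h$ belongs to $S$.
\end{lem}

\begin{proof}
If every agent achievable at $h_i$ is in $S$, then the $i$th voter can secure a winner whom he confirms. He cannot win himself, so every agent achievable at $h_{i-1}$ is in $S$ as well. The claim follows by backward induction.
\end{proof}

\subsection{The agents}

Fix $k\geq 12$, and put $N=2k+1$ and $L=k+10$.

\paragraph{Contenders, seals and clerks.}
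There are $N$ \emph{contenders} $v_1,\ldots,v_N$, and all of them confirm the agent $m$. Contender $v_s$ is confirmed by the members of his \emph{team}
\[
T_s=\{v_i: s<i\leq\min(s+k,N)\}.
\]
For $s<j$, the number of members of $T_s$ who come before $v_j$ is
\[
\theta(s,j)=\min(k,\,j-s-1).
\]
With each $v_s$ we associate an agent $t_s$, his \emph{seal}; he stakes a claim by voting for $t_s$. The seals and $m$ confirm nobody. There are also ten \emph{clerks}, each of whom confirms all the contenders.

The seals and the contenders are called \emph{registers}. We enumerate them, and attach a number to each, by
\[
(r_1,\ldots,r_{2N})=(t_1,\ldots,t_N,v_1,\ldots,v_N),\qquad \tau_p=2k+35+3p.
\]

\paragraph{Lawyers.}
The \emph{lawyers} are the vertices of a rooted tree. The root $g$ confirms all the contenders, and every other lawyer confirms only his parent. Lawyers at even depth are \emph{prosecutors}, and lawyers at odd depth are \emph{defenders}. Each lawyer has a \emph{layer}, which determines when he votes, and a \emph{toll}, which will be the number of votes he needs from non-supporters.

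Depths $0,\ldots,6$ form the \emph{trunk}. In the trunk the layer equals the depth and all tolls are $0$. A prosecutor in layer $0$, $2$ or $4$ has one child, and a defender in layer $1$, $3$ or $5$ has $k$ children. We label the $k^3$ prosecutors of layer $6$ with pairs $(s,j)$, $1\leq s<j\leq N$, so that each of the $k(2k+1)$ pairs appears at least once.

From a prosecutor labelled $(s,j)$ hang three paths, called \emph{branches}. Each branch has a \emph{target} register and a \emph{budget}:
\begin{center}
\begin{tabular}{ccl}
target & budget & what the branch checks\\ \hline
$t_s$ & $10$ & $v_s$ staked a claim\\
$v_s$ & $6+|T_s|-\theta(s,j)$ & his team was loyal until the turn of $v_j$\\
$v_j$ & $1$ & $v_j$ is the contender about to win
\end{tabular}
\end{center}
Every budget lies between $1$ and $k+6$.

A branch with target $r_p$ and budget $b$ has one lawyer in each of the layers $7,8,\ldots,\tau_p+1$, except that it \emph{skips} the layers $\tau_1,\ldots,\tau_{p-1}$. Its lawyer in layer $\tau_p$ is called the \emph{examiner}. The depth of the examiner is $2k+36+2p$, so he is a prosecutor and the leaf is a defender. The same count shows that every skip leads from a defender to a prosecutor. The tolls on the branch are as follows.
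\begin{itemize}[nosep]
\item The first defender has toll $0$, and the other defenders have toll $1$.
\item The first $b+9$ prosecutors have toll $0$, the examiner has toll $10$, and the other prosecutors have toll $1$.
\end{itemize}
The first $b+9$ prosecutors lie in layers at most $6+2(k+15)<\tau_1$. If the branch has $\nu$ prosecutors, then
\begin{equation}\label{eq:tolls}
\text{their tolls sum to }\ (\nu-1-(b+9))+10=\nu-b.
\end{equation}

\paragraph{Ushers and fillers.}
Every non-empty layer other than layer $0$ has two \emph{ushers}, who confirm all the lawyers in that layer. Finally we add \emph{fillers}, each of whom confirms a single agent, until
\[
d(v_s)=L+1,\qquad d(t_s)=L-11,\qquad d(u)=L-\operatorname{toll}(u)\ \text{ for every lawyer } u.
\]
This is possible: before the fillers are added, $v_s$ has $|T_s|+11$ supporters, a lawyer in the trunk has at most $k+2$, and a lawyer on a branch has at most $3$. Nobody confirms a clerk, an usher or a filler, and $d(m)=2k+1$.

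This completes the description of $G_k$. It is acyclic, and it has $O(k^4)$ lawyers and $O(k^5)$ agents.

\subsection{The two orders}

The \emph{voting order} starts with the fillers, followed by $v_1,\ldots,v_N$, the clerks and $g$. Next come the layers $1,2,\ldots$ in turn, each immediately preceded by its two ushers. The seals and $m$ vote last.

The \emph{tie-breaking order} ranks the lawyers by increasing layer, with $g$ at the top. Register $r_p$ is inserted between layers $\tau_p$ and $\tau_p+1$. All the remaining agents are ranked below the lawyers and the registers. In both orders, anything left unspecified is fixed arbitrarily. Notice that every lawyer with toll $0$ is ranked above every register.

\begin{lem}\label{lem:floor}
Let $g'$ be the child of $g$.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $h$ be a history in which $g$ has not voted and every ballot cast by a filler is truthful. In any SPE at $h$, a winner other than $g$ and $g'$ ends with at least $L+1$ votes.
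\item On the path of every SPE of the whole election, all the fillers are truthful.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\rho_h(g)\geq L$, and the supporters of $g$ confirm only $g$. They are $g'$ and some fillers. If a filler has yet to vote, then his potential is $0$ and he cannot win, because $g$ ends with at least $L-1$ votes. By Observation~\ref{obs:basic}(c), $g$ ends with at least $L$ votes, and he is ranked first.

(b) Let $w$ be the winner. If $w\notin\{g,g'\}$, then by (a) either $w=m$, who has no fillers, or $w$ is a contender and needs $d(w)$ votes. If $w=g'$, then $g$ ends with at least $L-1$ votes, so $g'$ needs $L=d(g')$. If $w=g$, then $g'$ ends with at least $L$ votes, since he is alone in his layer and his supporters confirm only him. So $g$ needs $L=d(g)$. In each case the claim follows from Observation~\ref{obs:basic}(a) and (b).
\end{proof}

\section{The verdict of the court}\label{sec:court}

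A \emph{trial of $v_j$} is a history that ends just before the turn of $g$, in which
\begin{itemize}[nosep]
\item the fillers were truthful, and every contender $v_s\neq v_j$ was truthful or voted for $t_s$;
\item all the members of $T_j$ and all the clerks voted for $v_j$;
\item $m$ received at most $L$ votes.
\end{itemize}
The ballot of $v_j$ himself is arbitrary. Let $y_s$ be the number of votes that $v_s$ received from contenders. The goal of this section is the following proposition.

\begin{prop}\label{prp:court}
Consider a trial of $v_j$.
\begin{enumerate}[label=(\roman*),nosep]
\item If there is $s<j$ such that $v_s$ voted for $t_s$ and $y_s\geq\theta(s,j)$, then $v_j$ is not achievable.
\item Suppose that $v_j$ voted for $t_j$, and that $y_s\leq\theta(s,j)$ for every $s<j$, with strict inequality whenever $v_s$ voted for $t_s$. Then $v_j$ is certain.
\end{enumerate}
\end{prop}

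Fix a trial of $v_j$. The \emph{deficit} $\delta(r)$ of a register is $L$ minus the number of votes it has at the trial. Thus
\begin{equation}\label{eq:deficit}
\delta(v_j)=0,\qquad \delta(v_s)=10+|T_s|-y_s\quad(s\neq j),
\end{equation}
and $\delta(t_s)$ is $11$ minus the number of contenders who voted for $t_s$. If we disregard the ballot of $v_j$, every register other than $v_j$ has deficit at least $10$. Once $g$ has voted, the potential of a register equals its number of votes.

Since $v_j$ already has $L$ votes, \emph{in any continuation the winner needs at least $L$ votes, and an usher needs at least $L+1$}. In particular, an usher whose potential is at most $L$ is not achievable. This will be the case whenever we apply Lemma~\ref{lem:bloc} to a pair of ushers.

\subsection{Hearings}

We first reduce the rest of the election to a game between the prosecutors and the defenders, played along a single path of the tree.

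\begin{lem}\label{lem:leader}
Let $h$ extend the trial and end with the ballot of a lawyer. Let $x$ be either that lawyer, with $\rho_h(x)=L$, or $v_j$, with $\rho_h(x)=L+1$. Suppose that every agent other than $x$ has potential at most $L$, with at most one exception, whose potential is $L+1$. If $x$ is achievable at $h$, then $x$ is the leader.
\end{lem}

\begin{proof}
Take an SPE that elects $x$. By Observation~\ref{obs:basic}(b), all the ballots on its path are truthful. Suppose that the leader is $a\neq x$. If the remaining supporters of $a$ confirm only $a$, then $a$ beats $x$ by Observation~\ref{obs:basic}(c). Hence $a$ is a lawyer whose two ushers have yet to vote. If $x$ is a lawyer, then $a$ is ranked below him. So in both cases $\rho_h(a)=L+1$.

Follow the path until the turn of the first usher of $a$'s layer, and suppose that both ushers then vote for $a$. Agent $a$ is still the leader, with potential $L+1$, and his remaining supporters are his children. By Observation~\ref{obs:basic}(c), only he or one of his children can win. If a child wins, then $a$ still has $L$ votes, while the child has at most $L$ and is ranked below $a$; this is impossible. So $a$ is certain. By Lemma~\ref{lem:bloc}, our SPE elects a lawyer from the layer of $a$, a contradiction.
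\end{proof}

A lawyer is \emph{in charge} if, immediately after his ballot, he is the leader and his potential is exactly $L$. The trial is \emph{regular} if every agent other than $v_j$ has potential at most $L$. For a regular trial we define \emph{hearings} recursively.
\begin{itemize}[nosep]
\item The trial itself is the hearing of $g$.
\item Suppose that at a hearing of $u$ he casts a ballot after which he is in charge and his child $c$ has potential $L$. Extend the history up to the turn of $c$ by truthful ballots, with both ushers of $c$'s layer voting for $c$. Every such history is a hearing of $c$.
\end{itemize}
At a hearing of $u$ his potential is $L$. Since the trial, everyone except his ancestors has been truthful, and no supporter of $u$, or of a lawyer in a later layer, has withheld his vote from that lawyer.

\begin{lem}\label{lem:step}
Let $h$ consist of a hearing of $u$ followed by a ballot of $u$.
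\begin{enumerate}[label=(\alph*),nosep]
\item If $u$ is achievable at $h$, then he is in charge.
\item If $u$ is in charge, and no child of $u$ is achievable at any hearing of that child extending $h$, then $u$ is certain at $h$.
\item If $u$ is in charge, and has a child $c$ with $\rho_h(c)=L$ who is certain at every hearing of $c$ extending $h$, then $u$ is not achievable at $h$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) At $h$, only the recipient of $u$'s vote can have potential greater than $L$, and then it is $L+1$. Apply Lemma~\ref{lem:leader}.

(b) The remaining supporters of $u$ are his children, so by Observation~\ref{obs:basic}(c) the winner is $u$ or a child $c$. If $c$ wins, he needs $L$ votes, and $\rho_h(c)\leq L$. By Observation~\ref{obs:basic}(b), the path then passes through a hearing of $c$, contrary to the assumption.

(c) Suppose that some SPE elects $u$. All the ballots on its path are truthful. Follow it until the turn of the first usher of $c$'s layer, which contains all the children of $u$, and suppose that both ushers vote for $c$. Now $u$ is still the leader, $u$ and $c$ have potential $L$, and the other children have potential at most $L-2$. Hence every SPE from this point elects $u$ or $c$. In either case Observation~\ref{obs:basic}(b) shows that its path reaches a hearing of $c$. So $c$ is certain after the two ushers' votes. By Lemma~\ref{lem:bloc}, the original SPE elects a lawyer from the layer of $c$, a contradiction.
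\end{proof}

An \emph{obstacle} of a lawyer $u\neq g$ is an agent who is ranked between $u$ and his parent and belongs to neither of their layers. There are only two cases in which obstacles exist. A prosecutor who comes just after the skipped layer $\tau_q$ has as obstacles the register $r_q$ and the examiners in layer $\tau_q$. A leaf has one obstacle, the target of his branch.

\begin{lem}\label{lem:charge}
At a hearing of $u$, suppose that all his obstacles have potential less than $L$. If $u$ abstains, or votes for an agent ranked below him whose potential after this vote is at most $L$, then $u$ is in charge.
\end{lem}

\begin{proof}
After the ballot all the potentials are at most $L$, which settles the case $u=g$. Otherwise we must show that everyone ranked above $u$ has potential less than $L$. This holds for the agents ranked above the parent, since the parent was in charge. It holds for the parent, who has just lost the vote of $u$, and for the obstacles by assumption. Any other lawyer in the layer of $u$ or of his parent had potential at most $L$ before his ushers voted. He lost both of their votes, and has since gained at most one, from the parent.
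\end{proof}

A \emph{plan} for one side, the prosecution or the defence, prescribes a ballot to each lawyer of that side at his hearing. It also names a child of each opposing lawyer who is in charge. Both choices may depend on the history. A hearing \emph{follows} the plan if, on the way from the root, all the prescribed ballots were cast and each opposing lawyer was succeeded by the named child. The plan is \emph{sound} if at every hearing that follows it:
\begin{enumerate}[label=(S\arabic*),nosep]
\item a lawyer of the side is in charge after casting the prescribed ballot;
\item if an opposing lawyer is in charge after his ballot, then the named child exists and has potential $L$.
\end{enumerate}

\begin{lem}\label{lem:plan}
At a hearing of $u$ that follows a sound plan, $u$ is certain if he belongs to the side of the plan, and is not achievable otherwise.
\end{lem}

\begin{proof}
We use induction from the leaves to the root. If $u$ belongs to the side, then by (S1), the induction hypothesis and Lemma~\ref{lem:step}(b), the prescribed ballot makes him certain. As he prefers winning to any other outcome, he is certain at the hearing. If an opposing lawyer $u$ were achievable after some ballot, he would be in charge by Lemma~\ref{lem:step}(a). Then (S2), the induction hypothesis and Lemma~\ref{lem:step}(c) give a contradiction.
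\end{proof}

\subsection{Conviction and acquittal}

\begin{proof}[Proof of Proposition~\ref{prp:court}(i)]
Suppose first that the trial is not regular. This can only happen if $v_j$ voted for a lawyer with toll $0$. That lawyer has potential $L+1$ and is ranked above $v_j$. By Lemma~\ref{lem:floor}(a), an SPE that elects $v_j$ must have $g$ vote for him. After this vote $v_j$ is not the leader, so by Lemma~\ref{lem:leader} he is not achievable.

Suppose now that the trial is regular. By Lemma~\ref{lem:plan} it suffices to give a sound plan for the prosecution, since then $g$ is certain. In the trunk, the plan names the children that lead to a prosecutor labelled $(s,j)$, and the four prosecutors on this path vote for $v_s$. For a branch, list its prosecutors from top to bottom, followed by its target. Each prosecutor on the branch votes for the first agent after him in the list whose potential is less than $L$, and abstains if there is none.

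\emph{Proof of (S2).} The potential of a named child is at most $L$, since his parent is in charge. So we only need a lower bound, and in the trunk it holds because the tolls are $0$.

Consider a branch with budget $b$ and $\nu$ prosecutors. For each $a\leq\nu$, the tolls of the first $a$ prosecutors sum to at most $a-1$. For $a<\nu$ this is because the first toll is $0$ and the others are at most $1$; for $a=\nu$ it follows from~\eqref{eq:tolls} and $b\geq1$. As long as the $a$th prosecutor is short of $L$, the vote of each earlier prosecutor on the branch reduces the total shortfall of the first $a$ by one. Hence he has reached $L$ by the time his parent votes.

It remains to show that the leaf, who has no child, is never in charge. When the branch is entered, its target is at most $b$ votes short of $L$. Indeed, $\delta(t_s)\leq 10$, $\delta(v_j)=0$, and by~\eqref{eq:deficit},
\[
\delta(v_s)-4\leq 6+|T_s|-\theta(s,j).
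\]
By~\eqref{eq:tolls}, the total shortfall of the list is at most $\nu$. Thus after the examiner's ballot the target has at least $L$ votes, and it is ranked above the leaf.

\emph{Proof of (S1).} We apply Lemma~\ref{lem:charge}. In the trunk there are no obstacles. Moreover, $v_s$ stays below $L$ there, since at most eight ballots (those of $v_j$ and of seven lawyers) are set against a deficit of at least $10$.

On a branch, the prescribed ballots are of the kind required by the lemma. An obstacle of a prosecutor is either an examiner or a register that precedes the target in the list $r_1,\ldots,r_{2N}$. The target is $t_s$, $v_s$ or $v_j$, so the obstacle is not $v_j$. Disregarding the ballot of $v_j$, it therefore starts at least $10$ below $L$.

Suppose that $q$ defenders of the branch have had their hearings. Together with $v_j$ and the three defenders in the trunk, they have cast $q+4$ ballots. All but the first of the $q$ have toll $1$, and no prosecutor voted for them. So at least $q-1$ of these ballots paid their tolls, and at most five went to the obstacle. The obstacle received at most four more votes from the prosecutors in the trunk, and none from those on the branch. Its potential is thus at most $L-1$.
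\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:court}(ii)]
Here the trial is regular. If $g$ votes for $v_j$, then $v_j$ has $L+1$ votes and everyone else has potential at most $L$, so $v_j$ is certain. Hence every SPE at the trial elects $g$ or an agent whom $g$ confirms, that is, a contender. The contenders other than $v_j$ have potential less than $L$. It remains to show that $g$ is not achievable, for which we give a sound plan for the defence.

The defenders in the trunk and the leaves abstain. Every other defender votes for his grandchild if the grandchild's potential is less than $L$, and abstains otherwise. The defenders in layers $1,3,5,7$ have toll $0$ and the others have toll $1$, so (S2) holds whichever children we name. The only defenders with an obstacle are the leaves. By Lemma~\ref{lem:charge}, (S1) holds provided that the target has fewer than $L$ votes at the hearing of the leaf.

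The only choice left is which branch to name after the prosecutor in layer $6$ has voted. Consider a branch with target $r$, budget $b$ and $\nu$ prosecutors. Let $e\leq4$ be the number of prosecutors on the path through the trunk who voted for $r$ or for a prosecutor of this branch. At the hearing of the leaf, the tolls of all $\nu$ prosecutors have been paid, and only prosecutors have paid them. By~\eqref{eq:tolls}, since the trial $r$ has gained at most $e+\nu-(\nu-b)=e+b$ votes. It is therefore enough to name a branch for which
\begin{equation}\label{eq:choice}
\delta(r)>e+b.
\end{equation}

Let $(s,j')$ be the label of the prosecutor in layer $6$. If $j'\neq j$, we name the branch with target $v_{j'}$, for which $\delta(v_{j'})\geq10>4+1$. If $j'=j$, consider the branch with target $v_s$. By~\eqref{eq:deficit},
\[
\delta(v_s)-b=4+\theta(s,j)-y_s\geq4.
\]
So this branch satisfies~\eqref{eq:choice} unless $y_s=\theta(s,j)$ and its value of $e$ is $4$. In that case we name the branch with target $t_s$, whose value of $e$ must be $0$. Since $y_s=\theta(s,j)$, the assumption says that $v_s$ did not vote for $t_s$. Hence $\delta(t_s)=11>0+10$, as required.
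\end{proof}

\section{A tight bound on the multiplicative ratio}\label{sec:ratio}

We now turn to the ballots of the contenders, and single out some histories by the following recursive rules.
\begin{itemize}[nosep]
\item After all the fillers have voted truthfully, $v_1$ is \emph{entitled}.
\item If an entitled contender $v_s$ votes for $t_s$, then he \emph{reigns}. He continues to reign as long as the subsequent voters are members of $T_s$ who vote for him. The reign is \emph{complete} once all of $T_s$ have done so.
\item If $v_s$ reigns, and the next voter $v_i\in T_s$ votes truthfully for someone else, then $v_i$ \emph{defects}. If $i<N$, then $v_{i+1}$ is entitled after this defection.
\end{itemize}

Suppose that $v_s$ reigns. The contenders before him split into consecutive blocks, each of length between $2$ and $k+1$. A block consists of a claimant who voted for his own seal, possibly some agents who voted for the claimant, and a defector. We need two consequences of this structure.
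\begin{enumerate}[label=(F\arabic*)]
\item For every $j<s$, some member of $T_j$ has already cast a ballot that is not a vote for $v_j$. If $v_j$ is a claimant, take the defector of his block, who comes before $v_s$. Otherwise take the first claimant after $v_j$, who may be $v_s$.
\item Agent $m$ has at most one vote from each block. Hence the number of votes he can get from contenders outside $T_s$, past and future, is at most
\[
\frac{s-1}{2}+\max(0,\,N-s-k)\leq k.
\]
\end{enumerate}

\begin{lem}\label{lem:usurper}
Suppose that $v_s$ reigns at $h$, and that an SPE at $h$ elects a contender $v_j\neq v_s$. Then $j>s$, and on the path of this SPE some member of $T_s$ who comes before $v_j$ does not vote for $v_s$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:floor}(a), $v_j$ needs $L+1=d(v_j)$ votes. No non-supporter votes for him, either in $h$ or on the path, so he needs all his supporters. By (F1), $j>s$. By Observation~\ref{obs:basic}(b), every ballot after $h$ is truthful, except possibly his own.

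Suppose that all the members of $T_s$ who come before $v_j$ vote for $v_s$. Those who come after $v_j$ belong to $T_j$ and vote for $v_j$. By (F2), $m$ gets at most $k+1$ votes. The path therefore reaches a trial of $v_j$ in which $v_s$ voted for $t_s$ and $y_s\geq\theta(s,j)$. This contradicts Proposition~\ref{prp:court}(i).
\end{proof}

\begin{prop}\label{prp:reign}
If $v_s$ is entitled or reigns at $h$, then he is certain at $h$.
\end{prop}

\begin{proof}
We use backward induction on the length of $h$. If $v_s$ is entitled, then voting for $t_s$ makes him reign and, by the induction hypothesis, certain. So he is certain at $h$. Suppose now that $v_s$ reigns, and fix an SPE at $h$ with winner $w$.

\emph{The reign is not complete.} The next voter $v_i$ belongs to $T_s$. By the induction hypothesis, voting for $v_s$ gives him utility $1/2+\epsilon^2$. Hence either $w=v_i$, or $v_i$ is truthful and confirms $w$. It follows that $w=m$ or $w=v_j$ for some $j\leq i$.

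If $w=v_j$, then all the members of $T_s$ who come before $v_j$ have already voted for $v_s$, and Lemma~\ref{lem:usurper} gives $j=s$. If $w=m$, then $v_i$ must have defected. For $i<N$ this makes $v_{i+1}$ entitled and hence certain, a contradiction. For $i=N$ it leaves $m$ with potential at most $k+1$, by (F2), which contradicts Lemma~\ref{lem:floor}(a).

\emph{The reign is complete.} By (F2) we have $\rho_h(m)\leq k$, so $w\neq m$. By Lemma~\ref{lem:usurper}, if $w$ is a contender then $w=v_s$. Suppose that $w$ is not a contender. Then no contender confirms $w$, so the remaining contenders are truthful. Follow the path until the turn of the first clerk, and suppose that all the clerks vote for $v_s$. The result is a trial of $v_s$ in which he voted for $t_s$.

We check the rest of the assumption of Proposition~\ref{prp:court}(ii). Let $a<s$. Among the contenders, only members of $T_a$ voted for $v_a$. Agent $v_s$ did not, and the members of $T_a$ who come after $v_s$ belong to $T_s$ and voted for $v_s$. Hence $y_a\leq\theta(a,s)$. If $v_a$ voted for $t_a$, then the defector of his block makes the inequality strict.

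So $v_s$ is certain after the clerks' votes. The clerks have potential $0$ and are not achievable. By Lemma~\ref{lem:bloc}, $w$ is a contender, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) holds by construction. By Lemma~\ref{lem:floor}(b), the path of every SPE reaches the history at which $v_1$ is entitled. By Proposition~\ref{prp:reign} he wins, and $d(v_1)=k+11$. This proves (ii). The only out-edge of $v_1$ goes to $m$, so
\[
\cl{D}(G_k)=k-11,\qquad \underline{\cl{R}}(G_k)=\frac{2k}{k+11}.
\]
Letting $k\to\infty$ gives $\underline{\cl{R}}\geq2$.

The inequality $\underline{\cl{R}}\leq2$ is Theorem~7 of~\cite{BDT19}. We recall its argument to show that it applies to any two orders. Let $m$ now denote a most popular agent of an arbitrary election. Choose an SPE in which his supporters vote for him whenever this is a best ballot, and let $w$ be its winner. Every supporter of $m$ who is not $w$ and does not confirm $w$ votes for $m$. Since $w$ wins with at most $d(w)$ votes, there are at most $d(w)$ such supporters. Hence
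\begin{equation}\label{eq:upper}
\Delta_{in}(G)\leq 2d(w)+1.
\end{equation}
If $\cl{D}(G)\geq K\geq2$, then $d(w)\geq K-1$, and so $\underline{\cl{R}}(G)\leq2+1/(K-1)$.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

\noindent\textbf{Additive gap vs.\ multiplicative ratio}\\

Inequality~\eqref{eq:upper} promises an equilibrium winner with popularity at least $(\Delta_{in}-1)/2$, and the only winner in $G_k$ exceeds this by $11$. Thus, with an arbitrary fixed tie-breaking order, the worst additive gap of the best equilibrium grows like $\Delta_{in}/2$. The simple selection rule of~\cite{BDT19}, in which indifferent supporters favour the most popular agent, is optimal in the worst case up to an additive constant.

The contenders in $G_k$ confirm up to $k+1$ agents, and some ushers confirm many more. In contrast, out-degree two already gives an unbounded additive gap~\cite[Proposition~6]{BDT19}.

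\begin{qst}
What is the value of $\underline{\cl{R}}$ for plurality voting on networks whose out-degree is bounded by a given constant?
\end{qst}

\noindent\textbf{Voting order vs.\ tie-breaking order}\\

The court reads the score of a contender by placing him, in the tie-breaking order, between an examiner and a leaf, both of whom vote after him. This is impossible when the two orders are equal, so our proof does not extend to that case.

\begin{qst}
Is $\underline{\cl{R}}=2$ for plurality voting also when ties must be broken according to the voting order?
\end{qst}

\noindent\textbf{Longer ballots}\\

The upper bound of 2 for the best equilibrium holds whatever the number of votes an agent may cast~\cite[Section~4]{BDT19}. Our lower bound uses the single vote in two ways: a team member who votes for the claimant cannot also vote for $m$, and a lawyer who pays a toll cannot also raise a register.

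\begin{qst}
Fix $q\geq2$, and let each agent vote for at most $q$ others. Is the factor 2 still tight for the best equilibrium?
\end{qst}

\end{document}
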